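# On the duality of probabilistic constrained programming problems with unbounded supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prékopa (2007) stated a duality theorem for a symmetric pair of multiobjective, probabilistic constrained problems. He assumed compact, convex supports and strictly quasi-concave distribution functions. For arbitrary distributions, we show that its conclusion holds for all coefficient data if and only if the two level sets are convex and have closed coordinate projections. A second necessary and sufficient condition describes when feasibility of both problems implies equal optimum values. It is satisfied by all logconcave distributions, including singular and unbounded ones, so that no Slater condition is needed. For the convexified problems it is satisfied by all continuous distributions with convex supports. Examples show that feasibility of both problems cannot simply be omitted, and that logconcavity of the distribution function alone does not suffice.

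## 1 Introduction

Probabilistic constraints originate in the work of Charnes, Cooper, Symonds (1958). Joint constraints were studied by Miller, Wagner (1965) and, for dependent random variables, by Prékopa (1970). If a linear program contains the inequalities $Tx\ge\xi$, where $\xi\in R^r$ is random, and we require them to hold with probability at least $p$, $0<p<1$, then we obtain the problem

$$\min\{c^Tx \mid Ax\ge b,\ \mathbb P(Tx\ge\xi)\ge p,\ x\ge0\}. \tag{1}$$

**Definition 1.** Let $F$ be the c.d.f. of $\xi$. The set $\{s\mid F(s)\ge p\}$ is the *$p$-level set* of $\xi$. Its componentwise minimal elements are the *$p$-efficient points* (Prékopa, 1990).

Let $\eta\in R^n$ be a second random vector, with c.d.f. $G$, and let $0<p_0,p_1<1$. We write

$$S=\{s\mid F(s)\ge p_0\},\qquad C=\{w\mid G(w)\ge p_1\},\qquad \sigma_U(z)=\inf_{s\in U}s^Tz .$$

Extending a model of Komáromi (1986), Prékopa (2007) embedded (1) in the following pair of problems:

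$$\begin{aligned}&\inf\ \{-\sigma_C(x)+q^Ty\}\\ &\text{subject to}\\ &Ax+By\ge b,\quad Tx+Wy\in S,\quad x\ge0,\ y\ge0,\end{aligned}\tag{P}$$

$$\begin{aligned}&\sup\ \{\sigma_S(z)+b^Tu\}\\ &\text{subject to}\\ &W^Tz+B^Tu\le q,\quad -T^Tz-A^Tu\in C,\quad z\ge0,\ u\ge0.\end{aligned}\tag{D}$$

The two inclusions are the probabilistic constraints. The multiobjective term $-\sigma_C(x)$ is the supremum of $c^Tx$ as $-c$ runs through the $p_1$-efficient points of $\eta$. This is the sign convention of Section 2 of that paper.

We call $A,B,T,W,b,q$ the *data*. The dimensions of $b$ and $q$ are arbitrary. The optimum values are $\operatorname{val}(P)$ and $\operatorname{val}(D)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. They need not be attained. Replacing $S,C$ by their convex hulls leaves the objectives unchanged and gives the *convexified* pair.

**Theorem 1.** (Prékopa, 2007, Theorem 5) *Let $\xi,\eta$ be continuously distributed, with compact, convex supports on which $F,G$ are strictly quasi-concave. If either problem is feasible with finite optimum value, then the other is feasible with the same optimum value.*

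The conclusion combines two assertions that have to be separated when the supports are unbounded.

**Definition 2.** Fix $S$ and $C$. The pair (P), (D) is *fully dual* if the conclusion of Theorem 1 holds for all data. It is *gap-free* if $\operatorname{val}(P)=\operatorname{val}(D)$ for all data for which both problems are feasible.

Our results are the following.

- Both properties are characterized, for arbitrary distributions, by the coordinate projections of $S$ and $C$ (Theorem 2). Theorem 1 is a special case, and its strictness assumption is superfluous.
- If $F,G$ are continuous and the supports are convex, then the convexified pair is gap-free. The whole conclusion of Theorem 1 holds for it once the identically zero variables $x_j$, or $z_i$, are removed. We also determine the convex supports for which it is fully dual (Theorem 4).
- The original pair is gap-free for all logconcave distributions (Corollary 1).

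The closest earlier works are Prékopa (2007) and Komáromi (1986, 1992), who gave conditions excluding a gap in pairs of this type. Dentcheva, Prékopa, Ruszczyński (2000) and Dentcheva, Lai, Ruszczyński (2004) developed Lagrangian duality based on efficient points. The first paper treats discrete distributions, and the second treats general ones under a constraint qualification.

In convex programming, gaps are known to be absent without Slater's condition for faithfully convex, weakly analytic and separable functions (Rockafellar, 1971; Auslender, 2000; Tseng, 2009). For a logconcave distribution, $-\ln F$ need not belong to any of these classes. Ernst, Volle (2013) and Borwein, Burachik, Yao (2014) characterize zero gap for general convex programs. The connection between closed projections and asymptotes is due to Klee (1960). What we add is the exact criterion for the pair (P), (D), and the fact that convexity of the support forces each projection of a level set of a continuous c.d.f. to be either open or closed.

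Section 2 deals with arbitrary distributions and Section 3 with continuous distributions having convex supports. In Section 4 discrete components and product supports are admitted. Section 5 contains counterexamples and Section 6 applications.

## 2 Duality relationships for the case of arbitrary distributions

A set $U\subset R^d$ is an *upper set* if it is nonempty, closed, bounded from below and satisfies $U+R^d_+=U$. Then $\sigma_U$ is finite on $R^d_+$ and equals $-\infty$ elsewhere. Level sets are upper sets, because a c.d.f. is nondecreasing, upper semicontinuous and bounded by each of its marginals.

For a nonempty index set $I$, let $s_I=(s_i)_{i\in I}$ and $U_I=\{s_I\mid s\in U\}$. We call the sets $U_I$ the *projections* of $U$. The complement of $I$ is always $J$, and $\mathbf 1$ is a vector of ones. Strict vector inequalities are componentwise.

The first lemma is known for level sets (see Dentcheva, Lai, Ruszczyński, 2004).

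**Lemma 1.** *The convex hull of an upper set $U$ is an upper set.*

*Proof.* Only closedness needs proof. We may assume $U\subset R^d_+$. By Carathéodory's theorem, a point $a$ of the closure is a limit of convex combinations $\sum_{i=0}^d\lambda_i^ks^{ik}$ with $s^{ik}\in U$. Pass to a subsequence along which $\lambda_i^k\to\lambda_i$. If $\lambda_i>0$, then $s^{ik}$ is bounded, and we may assume $s^{ik}\to s^i\in U$. Hence $a\ge\sum_{\lambda_i>0}\lambda_is^i$, so $a\in\operatorname{conv}U$. □

**Definition 3.** A set $E$ has the *segment property* if $(1-\lambda)a'+\lambda a\in E$ whenever $a\in E$, $a'\in\operatorname{cl}E$ and $0<\lambda\le1$.

This property is familiar from the theory of evenly convex sets (see Goberna, Jornet, Rodríguez, 2003). Closed convex sets have it, and so do open convex sets (Rockafellar, 1970, Theorem 6.1). It is preserved by Cartesian products.

Below, $\varphi^*(z)=\sup_s\{z^Ts-\varphi(s)\}$. We use the fact that $h^{**}(0)=\liminf_{e\to0}h(e)$ for every proper convex function $h$, where $e=0$ is allowed (Rockafellar, 1970, Section 7 and Theorem 12.2).

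**Lemma 2.** *Let $U$ be a convex upper set, and let $\varphi$ be proper, convex, lower semicontinuous and nondecreasing. Assume one of the following:*

(a) *all projections of $U$ are closed;*

(b) *all projections of $U$ have the segment property, and $\varphi(s^0)<\infty$ for some $s^0\in U$.*

*Then $h(e)=\inf_{s\in U}\varphi(s-e)$ is lower semicontinuous at $0$, and*

$$\inf_{s\in U}\varphi(s)=\sup_{z\ge0}\{\sigma_U(z)-\varphi^*(z)\}. \tag{2}$$

*Proof.* The function $h$ is convex and not identically $+\infty$. If $\underline s$ is a lower bound of $U$, then $h(e)\ge\varphi(\underline s-e)>-\infty$. Thus $h$ is proper. Substituting $v=s-e$ gives $h^*(-z)=\varphi^*(z)-\sigma_U(z)$. The right-hand side of (2) therefore equals $\gamma=\liminf_{e\to0}h(e)$. It remains to prove $h(0)\le\gamma$, and we may assume $\gamma<\infty$.

Choose $s^k\in U$ and $e^k\to0$ with $\varphi(s^k-e^k)\to\gamma$. Since $U$ is bounded from below, along a subsequence there is an index set $I$ such that $s_I^k\to a'$ and $s_j^k\to+\infty$ for $j\in J$. For any fixed $t\in R^J$ we have $(s_I^k-e_I^k,t)\le s^k-e^k$ when $k$ is large. Monotonicity and lower semicontinuity give

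$$\varphi(a',t)\le\gamma\qquad\text{for all }t\in R^J. \tag{3}$$

If $I$ is empty, then $\varphi\le\gamma$ everywhere and we are done. Otherwise $a'\in\operatorname{cl}U_I$.

In case (a), $(a',t)\in U$ for some $t$, and (3) finishes the proof.

In case (b), let $0<\lambda<1$. There is an $s\in U$ with $s_I=(1-\lambda)a'+\lambda s_I^0$. Define $t$ by $s_J=(1-\lambda)t+\lambda s_J^0$. By (3) and convexity,

$$h(0)\le\varphi(s)\le(1-\lambda)\gamma+\lambda\varphi(s^0).$$

Now let $\lambda\to0$. □

The two problems are symmetric. The substitution

$$(A,B,T,W,b,q,S,C)\mapsto(-W^T,-B^T,-T^T,-A^T,-q,-b,C,S) \tag{4}$$

interchanges them and reverses the signs of their objectives. To shorten the notation, put $\zeta=(x,y)$, $\omega=(z,u)$ and

$$M=\begin{pmatrix}T&W\\A&B\end{pmatrix},\qquad U=S\times\{v\mid v\ge b\},\qquad V=C\times\{v\mid v\ge-q\}.$$

Then

$$\operatorname{val}(P)=\inf\{-\sigma_V(\zeta)\mid M\zeta\in U,\ \zeta\ge0\},\qquad \operatorname{val}(D)=\sup_{\omega\in\Omega}\sigma_U(\omega), \tag{5}$$

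where $\Omega=\{\omega\ge0\mid -M^T\omega\in V\}$. Feasible solutions satisfy $\sigma_U(\omega)\le\omega^TM\zeta\le-\sigma_V(\zeta)$. Hence $\operatorname{val}(D)\le\operatorname{val}(P)$, and a fully dual pair is gap-free.

**Theorem 2.** *Let $S,C$ be level sets of arbitrary distributions or, more generally, arbitrary upper sets.*

(i) *The pair* (P), (D) *is gap-free if and only if $S,C$ are convex and all their projections have the segment property.*

(ii) *The pair is fully dual if and only if $S,C$ are convex and all their projections are closed. In this case $\operatorname{val}(P)=\operatorname{val}(D)$, possibly infinite, whenever at least one problem is feasible.*

*Proof. Sufficiency.* The sets $U,V$ inherit the assumed properties of $S,C$. By (4) we may assume that (D) is feasible. Fix $\omega^0\in\Omega$ and define

$$X(s)=\{\zeta\ge0\mid M\zeta\ge s\},\qquad \varphi(s)=\inf_{\zeta\in X(s)}\{-\sigma_V(\zeta)\}.$$

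Since $U$ is an upper set, $\operatorname{val}(P)=\inf_U\varphi$. We claim that

$$\varphi(s)=\sup_{\omega\in\Omega}s^T\omega\qquad\text{for every }s. \tag{6}$$

If $X(s)$ is empty, Farkas' lemma gives $\omega'\ge0$ with $M^T\omega'\le0$ and $s^T\omega'>0$. Then $\omega^0+t\omega'\in\Omega$ for all $t\ge0$, and both sides of (6) are $+\infty$.

If $X(s)$ is nonempty, let $\psi(w)=\sup_{\zeta\in X(s)}w^T\zeta$. This function is proper, convex, lower semicontinuous and nondecreasing. Its conjugate is $0$ on $X(s)$ and $+\infty$ elsewhere. By linear programming duality,

$$\psi(w)=\inf\{-s^T\omega\mid -M^T\omega\ge w,\ \omega\ge0\}.$$

Consequently $\psi$ is finite at $-M^T\omega^0\in V$, and $\inf_V\psi=-\sup_{\omega\in\Omega}s^T\omega$. On the other hand, Lemma 2(b), applied to $V$ and $\psi$, gives

$$\inf_V\psi=\sup_{\zeta\in X(s)}\sigma_V(\zeta)=-\varphi(s).$$

This proves (6).

Thus $\varphi$ is the support function of the nonempty closed convex set $\Omega$, which lies in the nonnegative orthant. So $\varphi$ is proper, convex, lower semicontinuous and nondecreasing, and $\varphi^*$ is $0$ on $\Omega$ and $+\infty$ elsewhere.

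We apply Lemma 2 a second time, to $U$ and $\varphi$. In (i), feasibility of (P) supplies assumption (b). In (ii), assumption (a) holds. In both cases (2) reads $\operatorname{val}(P)=\operatorname{val}(D)$.

*Necessity.* By (4) it suffices to consider $S$. Fix a nonempty $I$, a point $a'\in\operatorname{cl}\operatorname{conv}S_I$ and a vector $d\in R^I$. We choose the data as follows. Let $T=0$, and let

$$y=(\lambda,s^+,s^-),\qquad Wy=s^+-s^-,\qquad q^Ty=\lambda .$$

The system $Ax+By\ge b$ consists of $-x\ge0$, $-\lambda\ge-1$ and $(Wy)_I=a'+\lambda d$, each equation being written as two inequalities. We claim that

$$\operatorname{val}(P)=\inf\{\lambda\in[0,1]\mid a'+\lambda d\in S_I\},\qquad \operatorname{val}(D)=0. \tag{7}$$

The first formula is immediate. For the second, take $z=0$, assign a nonnegative vector of $C$ as the multiplier of $-x\ge0$, and set the other multipliers to zero. This is a feasible solution of (D) with value $0$.

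Conversely, let $(z,u)$ be feasible and let $s\in\operatorname{conv}S$. Choose $y\ge0$ with $\lambda=0$ and $Wy=(a',s_J)$. Then $By\ge b$, and therefore

$$0=q^Ty\ge z^TWy+u^TBy\ge\sigma_S(z)+z_I^T(a'-s_I)+b^Tu .$$

Letting $s_I\to a'$ proves (7). We apply it in three cases.

1. If $S$ is not convex, let $I$ contain all indices. Take $a'\in(\operatorname{conv}S)\setminus S$, $a\in S$ and $d=a-a'$. Since $S$ is closed, $0<\operatorname{val}(P)\le1$.
2. If $S$ is convex and $S_I$ lacks the segment property, take $a\in S_I$, $a'\in\operatorname{cl}S_I$ and $0<\mu<1$ with $a'+\mu(a-a')\notin S_I$. Put $d=a-a'$. By convexity no $\lambda\le\mu$ is feasible, so $\mu\le\operatorname{val}(P)\le1$.
3. If $S_I$ is not closed, take $a'\in(\operatorname{cl}S_I)\setminus S_I$ and $d=0$. Then (P) is infeasible.

In the first two cases the pair is not gap-free, hence not fully dual. In the third it is not fully dual. □

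**Remark 1.** The sum of a nonempty compact convex set and the nonnegative orthant has closed projections. Prékopa restricts the level sets to the supports, and the upper sets so generated have this form under his assumptions. The same is true of an unrestricted convex level set whenever the support is bounded from above. Thus Theorem 2(ii) contains Theorem 1.

The next lemma provides dual feasibility when the projections are not closed.

**Lemma 3.** *Let $S,C$ be convex upper sets. If* (P) *has finite optimum value and a feasible solution $(x^0,y^0)$ with $x^0>0$, then* (D) *is feasible.*

*Proof.* Put $s^0=Tx^0+Wy^0$. Minimize $-\sigma_C(x)+q^Ty$ over its domain $\{(x,y)\mid x\ge0\}$, subject to $Ax+By\ge b$, $Tx+Wy\ge s^0$ and $y\ge0$. The infimum is at least $\operatorname{val}(P)$, the constraints are affine, and a feasible point lies in the interior of the domain. Hence a Kuhn–Tucker vector exists (Rockafellar, 1970, Theorem 28.2). In particular, there are $u,z,v\ge0$ such that

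$$-\sigma_C(x)+(-T^Tz-A^Tu)^Tx+(q-W^Tz-B^Tu-v)^Ty$$

is bounded from below for $x\ge0$ and arbitrary $y$.

The coefficient of $y$ must vanish, so $W^Tz+B^Tu\le q$. By homogeneity, $w=-T^Tz-A^Tu$ satisfies $w^Tx\ge\sigma_C(x)$ for all $x\ge0$. For other $x$ this inequality is trivial. The separation theorem gives $w\in C$. □

Even when the conditions of Theorem 2 fail, the convexified pair behaves well at most probability levels.

**Theorem 3.** *Fix arbitrary distributions, arbitrary data and $0<c<2$. For all but countably many $(p_0,p_1)$ with $p_0+p_1=c$, the convexified problems have equal optimum values unless both are infeasible.*

*Proof.* Write $S(p),C(p)$ for the level sets. Given $p'<p$, choose $t$ with $F(t\mathbf 1)\ge1-(p-p')$, and put

$$S'=\{s\in S(p')\mid s\le t\mathbf 1\}+R^r_+ .$$

Truncating the coordinates of $s$ at $t$ lowers $F(s)$ by at most $p-p'$. Hence $S(p)\subset S'\subset S(p')$. By Remark 1, $\operatorname{conv}S'$ has closed projections. The same construction applies to $\eta$.

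Let $\pi(\theta),\delta(\theta)$ be the convexified primal and dual values at the levels $(\theta,c-\theta)$. Both are nondecreasing in $\theta$. For $\theta'<\theta$, choose sets as above with

$$S(\theta)\subset S'\subset S(\theta'),\qquad C(c-\theta')\subset C'\subset C(c-\theta).$$

Suppose that the primal is feasible at $\theta$ or the dual is feasible at $\theta'$. Then one of the problems formed with $\operatorname{conv}S'$, $\operatorname{conv}C'$ is feasible, and by Theorem 2(ii) they have a common value. This value is at least $\pi(\theta')$ and at most $\delta(\theta)$. Thus $\pi(\theta')\le\delta(\theta)$.

Outside a countable set, both $\pi$ and $\delta$ are continuous as maps into $[-\infty,\infty]$. Approach such a point from the left if the primal is feasible there, and from the right if the dual is. We obtain $\pi\le\delta$ at that point. The opposite inequality always holds. □

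## 3 The case of continuous distributions with convex supports

Let $K$ be the support of $\xi$ and $F_I$ the c.d.f. of $\xi_I$. Continuity of $F$ means that no component of $\xi$ has an atom. A density is not required.

Since $F(a,t)$ increases to $F_I(a)$ as all coordinates of $t\in R^J$ tend to infinity, we always have

$$\{a\mid F_I(a)>p_0\}\subset S_I\subset\{a\mid F_I(a)\ge p_0\}. \tag{8}$$

We show that for a continuous $F$ with convex support one of these inclusions is an equality.

**Lemma 4.** *Every convex set $K$ has the following property.*

(B) *For every $I$, if $K\cap\{v\mid v_I<a\}$ is nonempty and bounded from above for some $a$, then $K\cap\{v\mid v_I\le a'\}$ is bounded from above for every $a'$.*

*Proof.* Let $v^0$ belong to the first set and let $\bar v$ be an upper bound of that set. Choose $0<\lambda<1$ so small that $(1-\lambda)v_I^0+\lambda a'<a$. If $v$ belongs to the second set, then $(1-\lambda)v^0+\lambda v$ belongs to the first. Hence $v\le(\bar v-(1-\lambda)v^0)/\lambda$. □

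**Lemma 5.** *Let $F$ be continuous and let $K$ have property* (B). *If all the sets $K\cap\{v\mid v_I\le a'\}$, $a'\in R^I$, are bounded from above, then $S_I=\{F_I\ge p_0\}$. Otherwise $S_I=\{F_I>p_0\}$.*

*Proof.* In the first case, for each $a'$ there is a $t$ with $F(a',t)=F_I(a')$. The assertion follows.

Now suppose $S_I\ne\{F_I>p_0\}$. By (8) there is a point $(a,t)$ with $F(a,t)=F_I(a)=p_0$. Thus

$$\mathbb P(\xi_I\le a,\ \xi_J\not\le t)=0. \tag{9}$$

The open set $\{v\mid v_I<a,\ v_J\not\le t\}$ has probability zero, so it does not meet $K$. Hence $K\cap\{v\mid v_I<a\}$ is bounded from above by $(a,t)$. It is nonempty, because continuity gives $\mathbb P(\xi_I<a)=p_0>0$. By (B), we are in the first case. □

**Lemma 6.** *If $K$ is convex and $0<F_I(a)<1$, then $F_I(a+\varepsilon\mathbf 1)>F_I(a)$ for every $\varepsilon>0$.*

*Proof.* The continuous function $m(v)=\max_{i\in I}(v_i-a_i)$ takes both a nonpositive and a positive value on $K$. Since $K$ is connected, it takes a value in $(0,\varepsilon)$ there. The open set $\{0<m<\varepsilon\}$ therefore has positive probability. □

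**Theorem 4.** *Let $F,G$ be continuous and let the supports of $\xi,\eta$ be convex. The following statements hold for the convexified pair. They hold for the original pair if $S,C$ are convex, in particular if $F,G$ are quasi-concave.*

(i) *If both problems are feasible, their optimum values are finite and equal.*

(ii) *Let* (P) *be feasible with finite optimum value. Delete the variables $x_j$ that vanish in every feasible solution, together with the corresponding columns of $A,T$ and components of $\eta$. This does not change $\operatorname{val}(P)$, and the dual of the reduced problem is feasible with the same optimum value. The symmetric statement holds for* (D), *$z$ and $\xi$.*

(iii) *The pair is fully dual if and only if, for each of the two supports, its intersection with every half-space of the form $\{v\mid v_i\le a\}$ is bounded from above.*

*Proof.* (i) By Lemmas 4 and 5, $S_I$ is either open or a level set of $\xi_I$. The set $(\operatorname{conv}S)_I=\operatorname{conv}S_I$ is open in the first case. It is closed in the second, by Lemma 1. In both cases it has the segment property. The same applies to $C$, and Theorem 2(i) gives the assertion.

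(ii) Let $I$ index the variables $x_j$ that are retained, and assume first that it is nonempty. By (8) and Lemma 6, applied to $\eta$, the closure of $C_I$ is $C'=\{G_I\ge p_1\}$. Thus $\sigma_C(x_I,0)=\sigma_{C'}(x_I)$, and the deletion does not change the optimum value.

Averaging finitely many feasible solutions gives one with $x_I>0$. By Lemma 3 the reduced dual is feasible. The c.d.f. of $\eta_I$ is continuous, and its support is convex, being the closure of a projection of a convex set. Hence (i) applies to the reduced pair.

If $I$ is empty, the reduced dual has no probabilistic constraint. The proofs of Lemma 3 and of sufficiency in Theorem 2 then apply with $V=\{v\mid v\ge-q\}$. The symmetric statement follows from (4).

(iii) Under the stated condition, every $S_I$ falls under the first case of Lemma 5, so $\operatorname{conv}S_I$ is closed. If the condition fails for $\xi$ and an index $i$, then $(\operatorname{conv}S)_{\{i\}}=\{F_i>p_0\}$ is an open half-line, which is not closed. The same reasoning applies to $C$. Now use Theorem 2(ii). □

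## 4 The case of random vectors with both discrete and continuous components

We call a component *continuous* if it has no atoms. We call it *discrete* if its values lie in a set without finite accumulation points. Integer valued and constant components are discrete.

**Theorem 5.** *Assume that each of $\xi,\eta$ satisfies the following conditions:*

(a) *every component is continuous or discrete;*

(b) *up to the order of the coordinates, the support is a Cartesian product of one or more sets, each of which is convex, bounded from above, or a subset of the real line.*

*Then the convexified pair is gap-free. Condition* (b) *holds, in particular, if the components are independent.*

*Proof.* First, $K$ has property (B). Both sets appearing in (B) are products of the corresponding sets for the factors. A nonempty product is bounded from above exactly when each factor is, so it suffices to check the factors. The implication is trivial for a factor that is bounded from above, or that has all or none of its coordinates in $I$. The remaining factors are convex and are covered by Lemma 4.

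Second, Lemma 5 remains valid. Given $a$ as in (9), put $\tilde a_i=a_i$ for the continuous components. For the discrete ones choose $\tilde a_i>a_i$ with $\mathbb P(a_i<\xi_i<\tilde a_i)=0$. The events $\{\xi_I\le a\}$ and $\{\xi_I<\tilde a\}$ differ by a null set. The argument following (9) therefore applies with $\tilde a$ in place of $a$.

If $S_I=\{F_I\ge p_0\}$, its convex hull is closed by Lemma 1. It remains to prove that $\operatorname{conv}E$ has the segment property when $E=\{F_I>p_0\}$. Let $e\in R^I$ have entry $1$ for each continuous component and $0$ for each discrete one. We have:

1. If $a\in E$, then $a-\varepsilon e\in E$ for all small $\varepsilon>0$. Indeed, the continuous components have no atoms, so $F_I(a-\varepsilon e)\to F_I(a)$.
2. If $a'\in\operatorname{cl}E$, then $a'+\delta e\in E$ for all $\delta>0$. Indeed, let $a^k\in E$ tend to $a'$. For large $k$ we have $a_i^k\le a_i'+\delta$ for the continuous components and $\mathbb P(a_i'<\xi_i\le a_i^k)=0$ for the discrete ones. So $F_I(a'+\delta e)\ge F_I(a^k)>p_0$.

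By Lemma 1, $\operatorname{cl}\operatorname{conv}E=\operatorname{conv}\operatorname{cl}E$. Hence both statements hold with $\operatorname{conv}E$ in place of $E$.

Let $a\in\operatorname{conv}E$, $a'\in\operatorname{cl}\operatorname{conv}E$ and $0<\lambda<1$. Take $\varepsilon$ from statement 1 and put $\delta=\lambda\varepsilon/(1-\lambda)$. Then

$$(1-\lambda)a'+\lambda a=(1-\lambda)(a'+\delta e)+\lambda(a-\varepsilon e)\in\operatorname{conv}E .$$

The same argument applies to $\eta$, and Theorem 2(i) completes the proof. □

A probability measure $\mu$ is *logconcave* if

$$\mu(\lambda E+(1-\lambda)E')\ge\mu(E)^\lambda\mu(E')^{1-\lambda}$$

for compact sets $E,E'$ and $0<\lambda<1$. These are exactly the measures having a logconcave density on some affine subspace, point masses included (Prékopa, 1971, 1973; Borell, 1975). Their supports are convex, their c.d.f.'s are logconcave, and their linear images are logconcave. In particular the level sets are convex, and every component is continuous or constant. Theorem 5 gives the following.

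**Corollary 1.** *Let $\xi,\eta$ have arbitrary logconcave distributions. Then all projections of $S,C$ have the segment property. The original problems* (P), (D) *have equal optimum values whenever both are feasible.*

## 5 Examples concerning the assumptions

**Example 1.** *Compactness cannot simply be deleted from Theorem 1.* Let $\xi$ be standard normal in $R^2$ and let $p_0=1/2$. By Lemma 5, $S_{\{1\}}=(0,\infty)$. Use the data leading to (7), with $I=\{1\}$ and $a'=d=0$. Then $\operatorname{val}(D)=0$, while (P) is infeasible.

Here every feasible solution of (D) has $z_2=0$. Deleting $\xi_2$, as in Theorem 4(ii), makes (P) feasible with value $0$.

**Example 2.** *A continuous logconcave c.d.f. can produce a finite gap.* Let $0<p_0<1$ be arbitrary. Put $\alpha=-\ln p_0$, $\hat a=\min(a,0)$ and $a_+=\max(a,0)$. The function

$$\kappa(a,t)=a-\frac{(1+a)_+^2}{2t},\qquad a\le0,\ t\ge1,$$

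is concave and nondecreasing in both variables. Its second term is the quadratic-over-linear function familiar from gap examples in conic programming. Define

$$H(a,t)=\min(t-1,1)^\alpha e^{\alpha\kappa(\hat a,t)}\quad(t>1),\qquad H(a,t)=0\quad(t\le1).$$

For $a<0$ and $t>1$,

$$\frac{\partial H}{\partial a}=\alpha\Big(1-\frac{(1+a)_+}{t}\Big)H .$$

As a function of $t$, extended by zero to $t\le1$, this is absolutely continuous and nondecreasing. Moreover $H\to0$ as $a\to-\infty$, and $H(0,t)\to1$ as $t\to\infty$. Hence $H$ is a c.d.f. with a density. So is

$$F(s_1,s_2,s_3)=H(s_1,s_3)\,e^{\alpha\hat s_2},$$

and $F$ is logconcave by the properties of $\kappa$. The support is the nonconvex set

$$\big((-\infty,-1]\times(-\infty,0]\times[1,2]\big)\cup\big([-1,0]\times(-\infty,0]\times[1,\infty)\big).$$

Let $I=\{1,2\}$. We have $F(-1,0,2)=p_0$, and $F(0,-1+\frac1{2t},t)=p_0$ for $t\ge2$. Thus $(-1,0)\in S_I$ and $(0,-1)\in\operatorname{cl}S_I$. For $0\le\lambda<1$ and $t>1$, however,

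$$F(-\lambda,-1+\lambda,t)\le p_0e^{-\alpha(1-\lambda)^2/(2t)}<p_0 .$$

With $a'=(0,-1)$ and $d=(-1,1)$, formula (7) gives

$$\operatorname{val}(P)=1,\qquad \operatorname{val}(D)=0 .$$

So convexity of the support cannot be omitted from Theorem 4(i). In Corollary 1, logconcavity of the measure cannot be weakened to logconcavity of its c.d.f.

The dimension is the smallest possible. The proper projections of a convex upper set in $R^2$ are half-lines. Hence, for $r,n\le2$, convexity of $S,C$ already makes the pair gap-free.

## 6 Applications

Constraints of the form $\mathbb P(Tx+Wy\ge L\chi)\ge p_0$, with a logconcave vector $\chi$, include two-sided constraints and network reliability constraints. If the rows of $L$ are linearly dependent, the distribution of $L\chi$ is singular. Corollary 1 applies for every matrix $L$.

Finitely many joint constraints with logconcave right-hand sides, each with its own probability level, are covered as well. We take for $S$ the product of their level sets and use Theorem 2(i), since products preserve the segment property.

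The method also applies to the nonlinear model of Dentcheva, Lai, Ruszczyński (2004):

$$\vartheta(p)=\inf\{f(x)\mid x\in X,\ \mathbb P(g(x)\ge\xi)\ge p\}. \tag{10}$$

Here $X$ is convex, and $f,-g_1,\dots,-g_r$ are finite convex functions on $X$. The underlying deterministic problem has the convex, nondecreasing value function

$$\varphi(s)=\inf\{f(x)\mid x\in X,\ g(x)\ge s\}.$$

**Corollary 2.** *Let $\xi$ have a logconcave distribution, let $\varphi$ be lower semicontinuous, and let $\vartheta(p_0)$ be finite. Then $\vartheta$ is left continuous at $p_0$, and*

$$\begin{aligned}\vartheta(p_0)&=\sup_{z\ge0}\Big\{\sigma_S(z)+\inf_{x\in X}\big(f(x)-z^Tg(x)\big)\Big\}\\ &=\sup_{\lambda\ge0}\ \inf_{x\in X,\ F(g(x))>0}\big\{f(x)+\lambda\big(\ln p_0-\ln F(g(x))\big)\big\}.\end{aligned}$$

*Proof.* Since $\vartheta(p_0)=\inf_S\varphi$, the function $\varphi$ is finite at some point of $S$. Being convex and lower semicontinuous, it is then proper (Rockafellar, 1970, Corollary 7.2.1). For $z\ge0$ we have $-\varphi^*(z)=\inf_X(f-z^Tg)$. The first equality follows from Corollary 1 and Lemma 2(b).

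Next we show that for each $\varepsilon>0$ there is a $p'<p_0$ such that $F(s)\ge p'$ implies $s+\varepsilon\mathbf 1\in S$. Otherwise there are points $s^k$ with $\liminf F(s^k)\ge p_0$ and $F(s^k+\varepsilon\mathbf 1)<p_0$. They are bounded from below. Along a subsequence, $s_I^k\to a$ and the other coordinates tend to $+\infty$. The set $I$ is nonempty, since otherwise $F(s^k)\to1$. Upper semicontinuity gives $F_I(a)\ge p_0$, and monotonicity gives $F_I(a+\frac\varepsilon2\mathbf 1)\le p_0$. This contradicts Lemma 6.

It follows that $\vartheta(p')\ge h(\varepsilon\mathbf 1)$, where $h$ is the function of Lemma 2 for $U=S$. Since $h$ is lower semicontinuous at $0$ and $\vartheta$ is nondecreasing, $\vartheta$ is left continuous at $p_0$.

Finally, $\rho(\theta)=\vartheta(p_0e^{-\theta})$ is nonincreasing. It is convex because $\ln F(g(x))$ is concave. It is proper because $\varphi$ is proper and nondecreasing and the level sets are bounded from below. We have just shown that it is lower semicontinuous at $0$. Hence

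$$\rho(0)=\rho^{**}(0)=\sup_{\lambda\ge0}\inf_\theta\{\rho(\theta)+\lambda\theta\},$$

which is the second equality. □

The assumption on $\varphi$ holds for linear programs, where $\varphi$ is polyhedral. Thus, for problem (1) with a logconcave right-hand side and finite optimum value, both Lagrangian duals are exact. This remains true when the feasible set is unbounded and $p$ is the largest attainable probability, so that no Slater point exists.
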